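# Optimal Truncation Error for a Non-local Monge-Ampère Equation using Non-negative Discrete Delta Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cassini and Hamfeldt used a non-negative discrete delta function to build a monotone scheme for optimal transport from 1D to 2D, with formal truncation error $O(h_Y^2+h_X/h_Y)$. We determine how far this can be improved between any dimensions $n<m$. We consider monotone schemes that sample a $C^k$ target density ($k\ge2$) at $P$ nodes in a cube and are affine or non-decreasing in the samples. Near a smooth, strictly elliptic potential whose level set is transversal to the faces of the cube, the least possible worst-case truncation error has exact order
$$h_X^2+P^{-2k/(nk+2(m-n))}.$$
The lower bound holds for every node set. It is attained by a new monotone scheme on random nodes, which need not depend on the cost. We also find the exact order on Cartesian grids when $n=1$, $k\le4$ and the level set has non-zero Gaussian curvature. In the plane it is $h_X^2+h_Y^{3-2/k}$.

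## 1. Introduction

Let $f$ be a density on $X\subset\mathbb R^n$ and $g$ a density on $Y\subset\mathbb R^m$, with $n<m$. McCann and Pass [15] showed that optimal transport between them, with cost $c(x,y)$, is governed by a non-local Monge-Ampère equation for a potential $u$ on $X$. Cassini and Hamfeldt [6] wrote the local version of this equation in level set form:
$$\mathcal M[u,g](x):=\int_Y{\det}^+\big(D^2u(x)+D^2_{xx}c(x,y)\big)\,g(y)\,\delta\big(\nabla u(x)+\nabla_xc(x,y)\big)\,dy=f(x).\tag{1}$$
Here ${\det}^+$ is the determinant on positive semi-definite matrices and zero otherwise.

For $n=1$, $m=2$, they discretised (1) with spacing $h_X$ in $X$, a Cartesian grid of spacing $h_Y$ in $Y$, and a hat function of variable width in place of $\delta$. Their scheme is monotone. Its formal truncation error is $O(h_Y^2+h_X/h_Y)$, which is at best $O(h_X^{2/3})$. They point to the coarseness of the grid in $Y$ as a main advantage of the method, and propose extending it to higher dimensions.

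In this article, we determine how coarse the two discretisations can be. We consider all monotone schemes that are affine or non-decreasing in the sampled values of $g$, a class containing the scheme of [6]. We assume smoothness, strict ellipticity and transversality (Hypothesis 5). For densities of class $C^k$, $k\geq 2$, a truncation error $\tau$ then requires, and is achieved by, a spacing $h_X\asymp\tau^{1/2}$ and
$$P\asymp\tau^{-n/2-(m-n)/k}$$
nodes in $Y$. Monotonicity caps the usable smoothness at two derivatives, but only in the $n$ directions normal to the level set. As $k\to\infty$, the exponent tends to $n/2$, whatever the value of $m$.

For $n=1$, $m=2$, the exact orders in $h_Y\asymp P^{-1/2}$ are as follows.

| | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|
| Cartesian grid, quadratic cost of [6] | 2 | 2 | 2 | 2 |
| Cartesian grid, non-zero curvature | 2 | 7/3 | 5/2 | not determined |
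| Optimal nodes | 2 | 12/5 | 8/3 | 4 |

In every case the term $h_X/h_Y$ is replaced by $h_X^2$. With the $C^2$ densities assumed in [6], no placement of nodes improves on $h_Y^2$. With smoother densities, non-negative delta functions can exceed second order, even on the grid used in [6].

Like the analysis in [6], our results concern truncation error. We make no claim about the error in the discrete solution.

## 2. Monotone Schemes and Discrete Delta Functions

Fix a point $x\in X$, a spacing $h_X$, and a set $Z\subset Y$ of $P\geq1$ nodes. A *scheme* at $x$ is a real-valued function $\mathcal M^h[u,g]$ of the values of $u$ on $(x+h_X\mathbb Z^n)\cap\bar X$ and the values of $g$ on $Z$. It may use the cost in any way.

**Definition 1 (Monotonicity [2]).** The scheme is *monotone* if $\mathcal M^h[u,g]\le\mathcal M^h[\tilde u,g]$ whenever $u\le\tilde u$ on the grid and $u(x)=\tilde u(x)$.

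**Definition 2 (Admissibility).** The scheme is *admissible* if it is monotone for every positive density $g$, and is either affine or non-decreasing in the values $(g(z))_{z\in Z}$.

The scheme of [6] has both of the last two properties. Some restriction of this kind is needed, because $g$ can be interpolated with error $O(P^{-k/m})$ and then resampled. If an admissible scheme is applied after such a step, our bounds apply to its own, larger, set of nodes.

Discrete delta functions on level sets are known to be delicate. Kernels of fixed width $O(h_Y)$ can be inconsistent [20], and the variable width used in [6] was introduced in [9] to repair this. Methods of second and higher order are available when no sign condition is imposed [3, 19, 21]. Zhong, Ren, Runborg and Tsai [23] showed that curvature improves the accuracy of a fixed kernel on a grid, for a rule that evaluates the integrand at closest points on the surface. Chen and Gao [7] found minimax rates for integrals over submanifolds from noisy data. These works do not determine the best accuracy of non-negative weights on fixed nodes.

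Our proofs draw on several earlier ideas.

- The lower bound combines Korovkin's quadratic test function [13] with the usual bump functions. The $h_X^2$ term is the familiar order barrier for monotone schemes [18].
- Positive rules on sufficiently dense sets go back to Davis and Wilson [8, 22]. See [17] for recent work on positive rules with random nodes.
- Krieg and Sonnleitner [14] proved that random nodes are optimal for integration over a domain, because the error depends on the average size of the holes. We use this principle with anisotropic holes, uniformly over all level sets. A related union bound over curves appears in [1].
- Sorting points of a surface by rational normals is standard in lattice point theory [10].

We use three classical results.

**(T1)** (Kolmogorov and Tikhomirov [12]) For $0<\epsilon\le1$, the unit ball of $C^k([0,1]^d)$ has an $\epsilon$-net in the uniform norm with at most $\exp(C\epsilon^{-d/k})$ elements.

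**(T2)** (Motzkin and Wasow [16]) For each $K\geq1$ there is a finite set $\mathcal E\subset\mathbb Z^n$ such that every symmetric matrix with eigenvalues in $[1/K,K]$ is a non-negative combination of the matrices $ee^T$, $e\in\mathcal E$.

**(T3)** (Khinchin's flatness theorem, see [11]) If a convex body in $\mathbb R^m$ contains no point of $\mathbb Z^m$, then there is a non-zero $\xi\in\mathbb Z^m$ such that $\xi\cdot y$ varies by at most $C_m$ on the body.

## 3. PDE Formulation and Main Results

### 3.1. Level set formulation

Throughout, $X$ is bounded and open, $Y=[0,1]^m$, and $k\ge2$ is an integer. We set
$$d=m-n,\qquad \beta=d+\frac{nk}2,\qquad \alpha=\frac k\beta=\frac{2k}{nk+2(m-n)}.$$
The $C^k$ norm is the largest supremum norm of a derivative of order at most $k$. For $\phi:Y\to\mathbb R^n$, let $\Gamma_\phi=\{\phi=0\}$ and
$$I_\phi(G)=\int_YG\,\delta(\phi)\,dy:=\int_{\Gamma_\phi}\frac{G}{\sqrt{\det(D\phi\,D\phi^T)}}\,dH_d .$$
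This gives the meaning of the integral in (1).

**Definition 3 (Regularity).** Let $L\geq1$. The map $\phi$ is *$L$-regular* if $\|\phi\|_{C^{k+1}}\le L$ and the following holds at every $y$ with $|\phi(y)|\le1/L$. There is a choice $\sigma$ of $n$ coordinates of $y$, each lying in $[1/L,1-1/L]$, such that $|\det\partial_\sigma\phi(y)|\ge1/L$. The map is *regular* if it is $L$-regular for some $L$.

By compactness, a $C^{k+1}$ map is regular if zero is a regular value of its restriction to each open face of $Y$, including the interior. For a curve in the square, this means that it crosses the sides transversally and misses the corners. If $\phi$ is $L$-regular and $|q|\le1/(2L)$, then $\phi-q$ is $2L$-regular.

**Definition 4 (Discrete delta function).** The *error* of weights $(w_z)_{z\in Z}$ for $\phi$ is
$$\sup_{\|G\|_{C^k}\le1}\Big|I_\phi(G)-\sum_{z\in Z}w_zG(z)\Big|.$$
We write $e(Z,\phi)$ for its infimum over non-negative weights.

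**Hypothesis 5.** We fix $x\in X$ and data with the following properties.

- (H1) $c\in C^{k+2}(\bar X\times Y)$ and $u_0\in C^4(\bar X)$.
- (H2) The density $g_0\in C^k(Y)$ is positive.
- (H3) The map $\phi_0=\nabla u_0(x)+\nabla_xc(x,\cdot)$ is regular and $\Gamma_{\phi_0}\neq\emptyset$.
- (H4) $D^2u_0(x)+D^2_{xx}c(x,y)$ is positive definite for $y\in\Gamma_{\phi_0}$.

Given $\rho>0$, the *truncation error* of a scheme is
$$\sup\big\{|\mathcal M^h[u,g]-\mathcal M[u,g](x)|\ :\ \|u-u_0\|_{C^4}\le\rho,\ \|g-g_0\|_{C^k}\le\rho\big\}.$$
We write $\tau(Z,h_X)$ for its infimum over admissible schemes with nodes $Z$.

Constants, including those in $\lesssim$ and $\asymp$, never depend on $Z$, $P$, $h_X$ or $h_Y$. In statements about all $L$-regular maps they depend only on $m,n,k,L$. Elsewhere they may also depend on the fixed data and on $\rho$.

### 3.2. Main results

**Theorem 6 (Non-negative delta functions).**

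(a) Let $\phi$ be regular with $\Gamma_\phi\ne\emptyset$, and let $\rho$ be sufficiently small. For every set $Z$ of $P$ nodes, $e(Z,\phi-q)\gtrsim P^{-\alpha}$ for at least half (in measure) of all $q\in[-\rho,\rho]^n$.

(b) Fix $L$, and let $Z$ consist of $P$ independent uniform points of $Y$. With probability at least $1-C\exp(-P^{d/(2\beta+d)}/C)$, every $L$-regular $\phi$ has non-negative weights with error $O(P^{-\alpha})$. Only $O(P^{d/\beta})$ of these weights are non-zero.

**Theorem 7 (Monotone schemes).** Assume Hypothesis 5, and let $\rho$ and $h_X$ be sufficiently small. Every set $Z$ of $P$ nodes satisfies
$$\tau(Z,h_X)\gtrsim h_X^2+P^{-\alpha}.$$
The reverse inequality holds for the nodes of Theorem 6(b), with $L$ sufficiently large.

**Theorem 8 (Cartesian grids).** Assume Hypothesis 5, and let $Z=h_Y\mathbb Z^m\cap Y$ with $1/h_Y\in\mathbb N$. Let $\rho$, $h_X$ and $h_Y$ be sufficiently small. Then $\tau(Z,h_X)\lesssim h_X^2+h_Y^2$. Moreover,
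$$\sup_{|q|_\infty\le\rho}e(Z,\phi_0-q)\asymp\mathcal R\qquad\text{and}\qquad\tau(Z,h_X)\asymp h_X^2+\mathcal R$$
in each of the following cases.

(a) If $\phi_0$ is affine with an integer coefficient matrix, then $\mathcal R=h_Y^2$.

(b) If $n=1$, $k\in\{2,3,4\}$, and the Gaussian curvature of $\Gamma_{\phi_0}$ never vanishes, then
$$\mathcal R=\begin{cases}h_Y^{3-2/k},&m=2,\\ h_Y^3\log(1/h_Y),&m=3,\ k=4,\\ h_Y^{m\alpha},&\text{otherwise.}\end{cases}$$

Case (a) includes the cost $\frac12(x-y_1)^2+\frac12(x-y_2)^2$ used in [6]. In the last line of (b), the Cartesian grid is as good as any node set of the same size.

### 3.3. Local coordinates

A *dyadic* length is a number $2^{-j}$, $j\geq0$.

**Lemma 9 (Charts).** Let $\phi$ be $L$-regular. There are constants $r>0$ and $C$, a dyadic length $\ell_0\le r$, and at most $C$ *charts*. Each chart consists of

- an ordering $y=(s,\sigma)\in\mathbb R^d\times\mathbb R^n$ of the coordinates;
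- a dyadic cube $S_0\subset[0,1]^d$ of side $\ell_0$;
- a map $\zeta:S_0\times[-r,r]^n\to(0,1)^n$ with $\phi(s,\zeta(s,t))=t$ and $\|\zeta\|_{C^{k+1}}\le C$;
- a function $a\ge0$ on the same set with $\|a\|_{C^k}\le C$.

With $\Phi(s,t)=(s,\zeta(s,t))$, we have
$$I_{\phi-t}(G)=\sum_{\text{charts}}\int_{S_0}a(s,t)\,G(\Phi(s,t))\,ds,\qquad|t|_\infty\le r.\tag{2}$$
The numbers $r$ and $\ell_0$ may be decreased at the expense of $C$.

*Proof.* Take a smooth partition of unity on $Y$ with supports of diameter at most $r$. Keep only those members $\chi$ whose support contains a point $y^0$ with $|\phi(y^0)|_\infty\le r$. Split $y^0=(s^0,\sigma^0)$ as in Definition 3.

The implicit function theorem gives radii $r_1,r_2$, independent of $\phi$, with the following property. If $s\in[0,1]^d$, $|s-s^0|\le r_2$ and $|t-\phi(y^0)|\le r_2$, then $\phi(s,\sigma)=t$ has a unique solution $\sigma=\zeta(s,t)$ with $|\sigma-\sigma^0|\le r_1$. This solution lies in $(0,1)^n$ and is bounded in $C^{k+1}$.

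Choose $r$ much smaller than $r_1$, $r_2$ and $1/L$. Let $S_0$ run over the dyadic cubes of side $\ell_0$ that meet the projection of $\operatorname{supp}\chi$. On the graph of $\zeta(\cdot,t)$, the measure defining $I_{\phi-t}$ is $|\det\partial_t\zeta|\,ds$. So (2) holds with $a=(\chi\circ\Phi)\,|\det\partial_t\zeta|$. ∎

Since $\partial_t\zeta=(\partial_\sigma\phi)^{-1}$, we have $|\det\partial_t\zeta|\asymp1$. Formula (2) also shows that $t\mapsto I_{\phi-t}(G)$ has $C^2$ norm $O(\|G\|_{C^2})$ on $[-r,r]^n$.

## 4. Lower Bounds

All of our lower bounds in $Y$ come from functions whose sign on the nodes is opposite to their sign on the level set.

**Definition 10 (Witness).** A *witness* for $\phi-q$ is a function $G$ with $\|G\|_{C^k}\le1$, $G\le0$ on $Z$, and $G\ge0$ on $\Gamma_{\phi-q}$. Its *value* is $I_{\phi-q}(G)$.

Non-negative weights give $\sum w_zG(z)\le0$. Hence $e(Z,\phi-q)$ is at least the value of any witness.

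### 4.1. Empty boxes

**Lemma 11.** Fix a chart of a regular map $\phi$, and let $|q|_\infty\le r/2$. Let $\mathcal S$ be a finite family of disjoint open cubes $S\subset S_0$, with sides $\ell_S$. Suppose that no node has the form $\Phi(s,t)$ with $s\in S\in\mathcal S$ and $|t-q|_\infty<\ell_S^{k/2}$. Then $\phi-q$ has a witness of value $\gtrsim\sum_{S\in\mathcal S}\ell_S^{d+k}$.

*Proof.* Fix a non-zero smooth bump $0\le\omega\le1$ with compact support in the open unit cube, and let $\omega_S$ be its rescaling to $S$. Fix a smooth $0\le\chi\le1$ with compact support in $(-r,r)^n$ and equal to one on $[-r/2,r/2]^n$. Define
$$G_1(\Phi(s,t))=\chi(t)\sum_{S\in\mathcal S}\ell_S^k\,\omega_S(s),$$
and extend $G_1$ by zero. The bumps have disjoint supports and $\Phi^{-1}(y)=(s,\phi(y))$, so $\|G_1\|_{C^k}\lesssim1$. Set
$$G=G_1-|\phi-q|^2.$$

Suppose $G_1(z)\ne0$ at a node $z$ lying over $S$. Then $|\phi(z)-q|^2\ge\ell_S^k\ge G_1(z)$. Hence $G\le0$ at every node. On $\Gamma_{\phi-q}$ we have $G=G_1\ge0$, and
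$$I_{\phi-q}(G)\ge\int_{S_0}G_1(\Phi(s,q))\,|\det\partial_t\zeta|\,ds\gtrsim\sum_{S\in\mathcal S}\ell_S^{d+k}.$$
Dividing $G$ by a constant gives the witness. ∎

*Proof of Theorem 6(a).* Fix a chart and take $\rho\le r/2$. Let $\ell\le\ell_0$ be the largest dyadic length with $4P\ell^\beta\le\rho^n\ell_0^d$. Then $\ell\gtrsim P^{-1/\beta}$.

Count the nodes with $|\phi(z)-q|_\infty<\ell^{k/2}$. The average of this count over $q\in[-\rho,\rho]^n$ is at most $P(\ell^{k/2}/\rho)^n$. So for at least half of all $q$, the count is at most
$$2P(\ell^{k/2}/\rho)^n\le\tfrac12(\ell_0/\ell)^d.$$
For such $q$, at least half of the open dyadic subcubes of $S_0$ with side $\ell$ satisfy the assumption of Lemma 11. We obtain a witness of value $\gtrsim\ell^k\gtrsim P^{-\alpha}$. ∎

### 4.2. Admissible schemes

**Lemma 12.** Assume Hypothesis 5, and let $\rho$ be sufficiently small and $h_X\le1$. There is $\rho'>0$ with the following property. If $|q|_\infty\le\rho'$ and $\phi_0-q$ has a witness of value $V$, then $\tau(Z,h_X)\gtrsim h_X^2+V$.

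*Proof.* Let $u(x')=u_0(x')-q\cdot(x'-x)$, whose level set function at $x$ is $\phi_0-q$. For small $\rho'$, the matrix $M(y)=D^2u(x)+D^2_{xx}c(x,y)$ is uniformly positive definite on $\Gamma_{\phi_0-q}$. Fix $\eta>0$ so small that all functions below lie in the test class. Let $G$ be the witness and set $g_1=g_0+\eta G$, so that $g_1\le g_0$ on $Z$.

First suppose that the scheme is non-decreasing in $g$. Then $\mathcal M^h[u,g_1]\le\mathcal M^h[u,g_0]$, whereas
$$\mathcal M[u,g_1]-\mathcal M[u,g_0]=\eta\,I_{\phi_0-q}(G\det M)\gtrsim V.$$
So one of the two errors is $\gtrsim V$.

Next suppose that the scheme is affine in $g$. Let $\tilde u(x')=u(x')+\frac\eta2|x'-x|^2$, and write
$$\Delta^h(g):=\mathcal M^h[\tilde u,g]-\mathcal M^h[u,g]=\Delta_0+\sum_zw_zg(z).$$
By monotonicity, this is non-negative for all positive nodal values. Letting one value tend to infinity shows that $w_z\ge0$. Hence $\Delta^h(g_1)\le\Delta^h(g_0)$. The corresponding difference $\Delta$ for the exact operator satisfies
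$$\Delta(g_1)-\Delta(g_0)=\eta\,I_{\phi_0-q}\big(G\,[\det(M+\eta\,\mathrm{Id})-\det M]\big)\ge\eta^{n+1}V.$$
So one of the four errors is $\gtrsim V$.

Finally, let $\hat u(x')=u(x')+\eta\,(h_X^2|x'-x|^2-|x'-x|^4)$. Then $\hat u\le u$ on the grid, with equality at $x$, so $\mathcal M^h[\hat u,g_0]\le\mathcal M^h[u,g_0]$. However, $\nabla\hat u(x)=\nabla u(x)$ and $D^2\hat u(x)=D^2u(x)+2\eta h_X^2\,\mathrm{Id}$. Therefore $\mathcal M[\hat u,g_0]-\mathcal M[u,g_0]\gtrsim h_X^2$, and one of these two errors is $\gtrsim h_X^2$. ∎

The witnesses constructed in the proof of Theorem 6(a), with $\rho'$ in place of $\rho$, now give the lower bound in Theorem 7.

## 5. Numerical Method

### 5.1. Discretisation of the delta function

Lemma 11 suggests working with boxes of length $\ell$ along the level set and width $\ell^{k/2}$ across it. We begin with the reference box $\Omega=[0,1]^d\times[-1,1]^n$. Let $\mathcal V$ be the space of polynomials
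$$p(s,t)=p_0(s)+\sum_{i=1}^nt_i\,p_i(s),\qquad\deg p_i<k\quad(0\le i\le n).$$

**Lemma 13.** There is a dyadic length $\theta$ with the following property. Divide $\Omega$ into open cubic cells of side $\theta$. Any finite subset of $\Omega$ that meets every cell carries non-negative weights, at most $\dim\mathcal V$ of them non-zero, which reproduce $\int_{[0,1]^d}p(s,0)\,ds$ for all $p\in\mathcal V$.

*Proof.* Suppose there are no non-negative weights reproducing this functional. By Farkas' lemma, some $p\in\mathcal V$ is non-negative on the set and has $\int p(s,0)\,ds<0$. Since $p$ is affine in $t$, it follows that $\int_\Omega p<0$.

Normalise so that $\int_\Omega|p|=1$. Then the negative part of $p$ has integral at least $1/2$. But $|\nabla p|\le C$ by equivalence of norms on $\mathcal V$, so $p\ge-C'\theta$ throughout $\Omega$. This is a contradiction for small $\theta$. The bound on the number of non-zero weights is Carathéodory's theorem for cones. ∎

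Now let $\phi$ be $L$-regular and set $\kappa=1/(2nL)$. For a map $\gamma:S_0\to\mathbb R^n$ and an open dyadic cube $S\subset S_0$ of side $\ell$, define the *tube*
$$T(S,\gamma)=\{(s,\sigma):s\in S,\ |\sigma-\gamma(s)|_\infty<\kappa\ell^{k/2}\}.$$
A tube is *empty* if it lies in $Y$ and contains no node. Consider the total volume of those $S$ of side $\ell$ for which $T(S,\zeta(\cdot,t))$ is empty. Let $E(\ell)\le1$ be the supremum of this volume over all charts and all $|t|_\infty\le r$.

**Lemma 14.** For every set $Z$ of $P$ nodes and every $L$-regular $\phi$, there are non-negative weights, $O(P^{d/\beta})$ of them non-zero, whose error is
$$\lesssim P^{-\alpha}+\sum_{\substack{\ell\text{ dyadic}\\P^{-1/\beta}\le\ell\le\ell_0}}\ell^kE(\ell).\tag{3}$$

*Proof.* Let $\ell_*$ be the largest dyadic length not exceeding $P^{-1/\beta}$. If $\ell_*>\ell_0$, then $P$ is bounded and zero weights suffice. Otherwise, by (2), we may treat one chart at a time. Let $\|G\|_{C^k}\le1$ and set $H=a\cdot(G\circ\Phi)$, so that $\|H\|_{C^k}\lesssim1$.

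Let $S\subset S_0$ be a dyadic cube of side $\ell$, and put $\epsilon=\ell^{k/2}\le r$. Rescale $S\times[-\epsilon,\epsilon]^n$ to $\Omega$. Call $S$ *good* if the points $(s,t)$ for which $\Phi(s,t)\in Z$ meet every cell of Lemma 13, and *bad* otherwise.

On a good cube, Lemma 13 gives non-negative weights of total mass $\ell^d$ that are exact on $\mathcal V$. Expand $H$ to first order in $t$, and then expand the coefficients in $s$. This gives $p\in\mathcal V$ with
$$|H-p|\lesssim\epsilon^2+\ell^k+\epsilon\,\ell^{k-1}\lesssim\ell^k\quad\text{on }S\times[-\epsilon,\epsilon]^n.$$
So these weights, applied to $H$, approximate $\int_SH(s,0)\,ds$ with error $O(\ell^{d+k})$. Multiplying them by $a$ gives non-negative weights for $G$.

If $S_0$ is bad, use zero weights. Otherwise, start from $S_0$ and split a cube into its $2^d$ children whenever its side exceeds $\ell_*$ and all its children are good. The final cubes are good and partition $S_0$. There are at most $\ell_*^{-d}$ of them, and each either has side $\ell_*$ or has a bad child. Let $b(\ell)$ be the total volume of the bad cubes of side $\ell$. In both cases, the error is
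$$\lesssim\ell_*^k+\sum_{\ell_*\le\ell\le\ell_0}\ell^k\,b(\ell).$$

It remains to bound $b(\ell)$. A bad cube has a cell $S'\times\{|t-t'|_\infty<\theta\epsilon/2\}$ whose image under $\Phi$ contains no node. Here $S'$ is dyadic with side $\theta\ell$, and $t'$ takes one of $(2/\theta)^n$ values.

The map $\zeta(s,\cdot)$ is open, and its inverse is $nL$-Lipschitz in the maximum norm. So the image of the cell contains all $(s,\sigma)$ with $s\in S'$ and $|\sigma-\zeta(s,t')|_\infty<\kappa\theta\epsilon$. In particular, $T(S',\zeta(\cdot,t'))$ is empty. Hence $b(\ell)\lesssim E(\theta\ell)$. The boundedly many scales below $P^{-1/\beta}$ contribute $O(P^{-\alpha})$, and (3) follows. ∎

### 5.2. Choice of nodes

We now show that random nodes leave few empty tubes along every smooth graph at once.

*Proof of Theorem 6(b).* Fix a dyadic $\ell\in[P^{-1/\beta},\ell_0]$ and set
$$R=\ell^{-d/2},\qquad\lambda=\kappa^nP\ell^\beta.$$
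The maps $\zeta(\cdot,t)$ arising from all $L$-regular $\phi$ are uniformly bounded in $C^k$. There are boundedly many choices of $S_0$ and of the ordering of coordinates. By (T1), these maps therefore have a deterministic net of accuracy $\frac12\kappa\ell^{k/2}$ with at most $e^{C_0R}$ elements. An empty tube about $\zeta(\cdot,t)$ contains an empty tube of half the width about the corresponding element of the net.

For a fixed element of the net, there are at most $R^2$ of these narrower tubes. They are disjoint and have volume $\kappa^n\ell^\beta$. So any $B$ specified tubes are all empty with probability at most $e^{-B\lambda}$.

Put $A=4(C_0+1)$, and let $B$ be the least integer greater than $(AR/\lambda)^2$. Then $B\ge\max\{1,AR/\lambda\}$. Since $A\geq4$, we also have
$$\frac{eR^2}{B}\le\frac{e\lambda^2}{A^2}\le e^{\lambda/2}.$$
Thus the probability that some element of the net has $B$ empty tubes is at most
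$$e^{C_0R}\Big(\frac{eR^2}{B}\Big)^Be^{-B\lambda}\le e^{C_0R-B\lambda/2}\le e^{C_0R-AR/4-\lambda/4}=e^{-R-\lambda/4}.$$
Outside this event, every $L$-regular $\phi$ satisfies
$$E(\ell)\le\ell^d(B-1)\le A^2\lambda^{-2}\lesssim(P\ell^\beta)^{-2}.$$

Because $R^{2\beta/d}\lambda=\kappa^nP$, we have $R+\lambda\gtrsim P^{d/(2\beta+d)}$. Summing over the $O(\log P)$ scales gives the stated probability. Finally, $2\beta>k$, so
$$\sum_{\ell\ge P^{-1/\beta}}\ell^k(P\ell^\beta)^{-2}\lesssim P^{-k/\beta}=P^{-\alpha}.$$
Lemma 14 completes the proof. ∎

### 5.3. Discretisation of the PDE

The weights just constructed depend irregularly on $\nabla u(x)$, so inserting a difference quotient into them need not give a monotone scheme. We instead average them over a ball centred at the centred difference gradient. The radius of this ball grows with the discrete Hessian, fast enough to absorb any motion of its centre. The use of second-order terms to make centred differences monotone is familiar from [4].

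Fix $L$ and put $K=2nL^2$. Let $\mathcal B$ be the set of symmetric matrices with determinant one and eigenvalues in $[1/K,K]$. Applying (T2) to $B-\mathrm{Id}/(2K)$ gives a finite stencil $\mathcal E$, containing the coordinate vectors $e_i$, and decompositions
$$B=\sum_{e\in\mathcal E}b_e(B)\,ee^T,\qquad b_e(B)\ge0,\qquad b_{e_i}(B)\ge\frac1{2K},\qquad B\in\mathcal B.$$
Taking traces shows that the coefficients are bounded. For each node $z$, define
$$\mathcal D_z[u]=\frac1n\inf_{B\in\mathcal B}\Big\{\sum_{e\in\mathcal E}b_e(B)\frac{u(x+h_Xe)-2u(x)+u(x-h_Xe)}{h_X^2}+\operatorname{tr}\big(BD^2_{xx}c(x,z)\big)\Big\}.$$
This discretises the standard formula (see [5])
$$(\det M)^{1/n}=\frac1n\min_{B\in\mathcal B}\operatorname{tr}(BM),\tag{4}$$
which holds for positive definite $M$ with condition number at most $K$. When $n=1$, we may take $\mathcal D_z[u]$ to be the usual three-point approximation of $u''+c_{xx}$.

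Let $\Lambda(\xi)=\prod_i(1-|\xi_i|)^+$. Choose a smooth non-increasing function $\psi$ that is constant on $[0,1/2]$, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^n}\psi(|\xi|)\,d\xi=1$. With $R_0=2nK$, define
$$\Psi(v,D)=R_0^{-n}\int_{\mathbb R^n}\Lambda(\xi)\,\psi\Big(\frac{|\xi-v|}{R_0D}\Big)\,d\xi\quad(D>0),\qquad\Psi(v,D)=0\quad(D\le0).$$
This function is continuous, smooth for $D>0$, and satisfies $0\le\Psi\le(D^+)^n$. It vanishes when $|v|>\sqrt n+R_0D$. The integer translates of $\Lambda$ reproduce affine functions, so for $D>0$,
$$\sum_{j\in\mathbb Z^n}\Psi(v-j,D)=D^n,\qquad\sum_{j\in\mathbb Z^n}(j-v)\,\Psi(v-j,D)=0.\tag{5}$$

For $j\in\mathbb Z^n$, let $\phi_j=h_Xj+\nabla_xc(x,\cdot)$. Let $w^j_z$ be the weights of Lemma 14 if $\phi_j$ is $2L$-regular, and zero otherwise. They do not depend on $u$ or $g$. Writing $\nabla^hu$ for the centred difference gradient at $x$, the scheme is
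$$\mathcal M^h[u,g]=\sum_{j\in\mathbb Z^n}\sum_{z\in Z}w^j_z\,g(z)\,\Psi\Big(\frac{\nabla^hu}{h_X}-j,\ \mathcal D_z[u]\Big).\tag{6}$$

### 5.4. Consistency and monotonicity

**Lemma 15 (Monotonicity).** The scheme (6) is admissible, for every $h_X$ and every $Z$.

*Proof.* The scheme is linear in $g$ with non-negative coefficients, so we need only check monotonicity. Let $\tilde u\ge u$ on the grid with equality at $x$. Let $\mu$ be the sum of $\tilde u-u$ over the $2n$ points $x\pm h_Xe_i$. When $u$ is replaced by $\tilde u$, the first argument $v$ of $\Psi$ moves by at most $\mu/(2h_X^2)$. The second argument $D$ increases by at least $\mu/(R_0h_X^2)$. Thus
$$|\tilde v-v|\le\tfrac12R_0(\tilde D-D).$$

We may assume $D>0$. For every $t\ge1/2$, the ball $B(v,tR_0D)$ is then contained in $B(\tilde v,tR_0\tilde D)$. Since
$$\Psi(v,D)=R_0^{-n}\int_{1/2}^1\big(-\psi'(t)\big)\int_{B(v,tR_0D)}\Lambda\,d\xi\,dt,$$
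we obtain $\Psi(\tilde v,\tilde D)\ge\Psi(v,D)$. ∎

**Lemma 16 (Consistency).** Suppose that $\|u\|_{C^4}\le L$, that $\|c\|_{C^{k+2}}\le L$, and that $\phi=\nabla u(x)+\nabla_xc(x,\cdot)$ is $L$-regular. Suppose also that
$$M(y):=D^2u(x)+D^2_{xx}c(x,y)\ge L^{-1}\mathrm{Id}\quad\text{wherever }|\phi(y)|\le1/L.$$
If the weights $w^j$ have error at most $\varepsilon\le1$ whenever $|h_Xj-\nabla u(x)|\le h_X^{1/2}$, then for sufficiently small $h_X$,
$$|\mathcal M^h[u,g]-\mathcal M[u,g](x)|\lesssim(h_X^2+\varepsilon)\,\|g\|_{C^k}.$$

*Proof.* Assume $\|g\|_{C^k}\le1$. Set $v=\nabla^hu/h_X$ and $q_j=h_Xj-\nabla u(x)$, so that $\phi_j=\phi+q_j$. We have $h_Xv-\nabla u(x)=O(h_X^2)$ and $|\mathcal D_z[u]|\lesssim1$. Hence only boundedly many $j$ matter below, and each has $|q_j|\lesssim h_X$.

Testing the weights against $1$ and against $|\phi_j|^2$ gives
$$\sum_zw_z^j\lesssim1,\qquad\sum_zw_z^j\,|\phi_j(z)|^2\lesssim\varepsilon.$$
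Let $0\le\chi\le1$ be a smooth function of $\phi$, equal to one where $|\phi|\le1/(2L)$ and to zero where $|\phi|\ge3/(4L)$. By the second estimate, replacing $g$ by $\chi g$ changes (6) by $O(\varepsilon)$.

Where $|\phi|\le1/L$, the eigenvalues of $M$ lie in $[1/L,2nL]$. There $D(y):=(\det M(y))^{1/n}$ is bounded in $C^k$ and bounded away from zero. By (4), $\mathcal D_z[u]=D(z)+O(h_X^2)$ at these nodes. The functions
$$G_j(y)=\chi(y)\,g(y)\,\Psi(v-j,D(y))$$
are therefore bounded in $C^k(Y)$, and
$$\mathcal M^h[u,g]=\sum_j\sum_zw_z^j\,G_j(z)+O(h_X^2+\varepsilon)=\sum_jI_{\phi+q_j}(G_j)+O(h_X^2+\varepsilon).$$

By (2), for small $q$,
$$I_{\phi+q}(G)=I_\phi(G)+q\cdot I'(G)+O(|q|^2\|G\|_{C^2}),$$
where $I'$ is linear and bounded on $C^2(Y)$. By (5),
$$\sum_jG_j=\chi g\det M,\qquad\sum_jq_jG_j=\big(h_Xv-\nabla u(x)\big)\,\chi g\det M.$$
The first-order terms therefore sum to $O(h_X^2)$. The leading terms sum to $I_\phi(g\det M)=\mathcal M[u,g](x)$. ∎

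*Proof of Theorem 7.* The lower bound was proved in Section 4. For the upper bound we may assume that $P$ is large, since the zero scheme has bounded error. For small $\rho$, every $u$ in the test class satisfies the assumptions of Lemma 16 with one value of $L$. Theorem 6(b), applied with $2L$, gives $\varepsilon\lesssim P^{-\alpha}$. Lemmas 15 and 16 complete the proof. ∎

The bound in Lemma 16 is uniform in $x$, so the same nodes serve at every grid point where its assumptions hold. At such a point, (6) has only $O(P^{d/\beta})$ non-zero terms.

## 6. Cartesian Grids

We now prove Theorem 8. Write $h=h_Y$, so that $P\asymp h^{-m}$. By Lemmas 12 and 14–16, two things suffice. We must bound (3) uniformly for $\phi=\phi_0-q$ with $q$ near zero. We must also exhibit witnesses of value $\gtrsim\mathcal R$.

### 6.1. Flat level sets

If $\kappa\ell^{k/2}>h$, then also $\ell>h$, and every tube in $Y$ contains a node. Hence
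$$E(\ell)=0\quad\text{when }\kappa\ell^{k/2}>h.\tag{7}$$
Since $m\alpha\ge2$, the bound (3) is $O(h^2)$. This proves the first assertion of Theorem 8.

In case (a), $\phi_0(Z)$ lies in a translate of $h\mathbb Z^n$. Choose $q$ with $|q|_\infty\le h$ at distance at least $h/2$ from this translate. A constant multiple of $h^2/4-|\phi_0-q|^2$ is then a witness of value $\gtrsim h^2$.

### 6.2. Curved level sets: upper bound

Assume the hypotheses of case (b). We take $|q|$, $r$ and $\ell_0$ so small that $|\det D_s^2\zeta|\gtrsim1$ in each chart. Since $\zeta$ is bounded in $C^3$, we may also arrange that $s\mapsto\nabla_s\zeta(s,t)$ is uniformly bi-Lipschitz on $S_0$. We claim that
$$E(\ell)\lesssim h^m\ell^{-\beta}.\tag{8}$$
If $\ell\le C_1h$ for a fixed $C_1$, this follows from $E\le1$ and $\beta\ge m$. So assume $\ell>C_1h$, with $C_1$ large.

Let $\gamma=\zeta(\cdot,t)$ and suppose that $T(S,\gamma)$ is empty. Its half-width $\epsilon=\kappa\ell^{k/2}$ is at least $\kappa\ell^2$, because $k\le4$. Let $s$ lie in the concentric cube $\frac12S$. For a small constant $c_1$, Taylor's theorem shows that the tube contains the parallelepiped
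$$\big\{(s+s',\ \gamma(s)+\nabla\gamma(s)\cdot s'+\sigma'):\ |s'|_\infty\le c_1\ell,\ |\sigma'|\le\epsilon/2\big\}.$$
By (T3), there is a non-zero $(\xi,\nu)\in\mathbb Z^d\times\mathbb Z$ with
$$\ell\,|\xi+\nu\nabla\gamma(s)|+\epsilon\,|\nu|\lesssim h.$$
Since $\ell>C_1h$, we have $\nu\ne0$. Changing signs if necessary,
$$1\le\nu\lesssim\frac h\epsilon,\qquad\Big|\nabla\gamma(s)+\frac\xi\nu\Big|\lesssim\frac h{\ell\nu}.$$

For each $\nu$, only $O(\nu^d)$ vectors $\xi$ can occur. Each confines $s$ to a set of volume $O((h/(\ell\nu))^d)$. Summing over $\nu$ gives $E(\ell)\lesssim(h/\epsilon)(h/\ell)^d$, which is (8).

By (7) and (8), the bound (3) is
$$\lesssim h^{m\alpha}+h^m\sum_{h^{m/\beta}\lesssim\ell\lesssim h^{2/k}}\ell^{k/2-d}.$$
There are four cases.

- If $k<2d$, the smallest scale dominates, giving $h^{m\alpha}$.
- If $m=3$ and $k=4$, there are $O(\log(1/h))$ equal terms, giving $h^3\log(1/h)$.
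- If $m=k=2$, there are boundedly many terms, giving $h^2$.
- If $m=2$ and $k\in\{3,4\}$, the largest scale dominates, giving $h^{3-2/k}$.

### 6.3. Curved level sets: lower bound

The proof of Theorem 6(a) supplies witnesses of value $\gtrsim h^{m\alpha}$. This leaves the cases $m=2$, $k\in\{3,4\}$ and $m=3$, $k=4$.

Fix a chart of $\phi_0$. The image of $\frac12S_0$ under $\nabla_s\zeta(\cdot,0)$ contains an open ball $U$. Consider a primitive integer vector $(\xi,\nu)$ with $1\le\nu\le h^{-1/5}$ and $-\xi/\nu\in U$. Let $s_{\xi,\nu}$ be the preimage of $-\xi/\nu$, and set
$$\ell=(h/\nu)^{2/k},\qquad N=\Big\lfloor\frac h{\nu\ell^2}\Big\rfloor\ge1.$$
For a constant $0<\mu\le1$, let $Q$ be the cube of side $N\mu\ell$ centred at $s_{\xi,\nu}$. Its side is at most $h/(\nu\ell)\le h^{1/3}$, so $Q\subset S_0$ for small $h$. Divide $Q$ into $N^d$ open cubes $S$ of side $\mu\ell$, with centres $s_S$.

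The function
$$\vartheta(s,t)=\frac{\xi\cdot s+\nu\,\zeta(s,t)}h$$
is an integer whenever $\Phi(s,t)$ is a node. Note that $\nu\ell\le1$. On $Q\times[-2h,2h]$ we therefore have
$$|\nabla_s\vartheta|\lesssim\frac\nu h\Big(\frac h{\nu\ell}+h\Big)\lesssim\frac1\ell,\qquad|\partial_t\vartheta|\asymp\frac\nu h,$$
with constants independent of $\mu$, $\xi$ and $\nu$.

Let $|q|\le h$. On the box $S\times\{|t-q|<(\mu\ell)^{k/2}\}$, the function $\vartheta$ varies by $O(\mu)$. So $S$ satisfies the assumption of Lemma 11 unless $\vartheta(s_S,q)$ is within $O(\mu)$ of an integer. By the estimate on $\partial_t\vartheta$, this exception occurs for a proportion $O(\mu)$ of all $q\in[-h,h]$. Fix $\mu$ so that the proportion is at most $1/2$.

Averaged over $q$, the cubes in $Q$ then contribute
$$\gtrsim N^d\ell^{d+k}\gtrsim\Big(\frac h{\nu\ell}\Big)^d\Big(\frac h\nu\Big)^2\tag{9}$$
to the sum in Lemma 11.

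When $m=2$, one fixed vector $(\xi,\nu)$ suffices. The right-hand side of (9) is $\asymp h^{3-2/k}$, and some $q$ attains at least the average.

When $m=3$ and $k=4$, we use all the vectors $(\xi,\nu)$ together. Distinct fractions $\xi/\nu$ are at least $h^{2/5}$ apart, while the cubes $Q$ have side at most $h^{1/2}$. So the cubes are disjoint for small $h$. By (9), each contributes $\gtrsim(h/\nu)^3$. Primitive vectors have positive density, so for large $T$ there are $\gtrsim T^3$ of them with $-\xi/\nu\in U$ and $T\le\nu<2T$. Each such dyadic range of $\nu$ below $h^{-1/5}$ therefore contributes $\gtrsim h^3$. For some $q$, Lemma 11 gives a witness of value $\gtrsim h^3\log(1/h)$.

This completes the proof of Theorem 8. ∎

## 7. Conclusions

In this article, we have found the exact order of the best truncation error of admissible schemes for the level set equation (1), under Hypothesis 5 and in all dimensions $n<m$. It is $h_X^2+P^{-\alpha}$. Thus the coupling between $h_X$ and $h_Y$ in [6] can be removed. The second-order term in $h_Y$ is optimal for $C^2$ densities, and smoother densities allow orders approaching $2m/n$.

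Several questions remain. We have not determined the optimal order on Cartesian grids for curved level sets when $k\ge5$ or $n\ge2$. We do not have a deterministic construction of nodes with the property in Theorem 6(b) for $k>2$. Our consistency estimate excludes level sets that are tangent to $\partial Y$, and we have not treated boundary conditions in $X$. Finally, the error in the discrete solution may be smaller than the truncation error, and its optimal order requires a separate analysis.
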